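\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{open}{Open Problem}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\wt}[1]{\lVert #1\rVert}
\newcommand{\up}[1]{\lceil #1\rceil_{\lambda}}

\begin{document}
\title{The Leading Constant of Noisy Graph Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the noisy query model, every answer is flipped independently with a fixed probability $p\in(0,1/2)$. [Gu, Li and Xu, COLT 2025] used uniform spanning trees to prove that deciding whether an $n$-vertex graph is connected takes $\Omega(n^2\log n)$ noisy edge queries. We ask how far this lower bound can be raised.

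Take a random tree on $n$ vertices, add a uniformly random non-edge, and consider the entropy of the added edge given the resulting graph. Let $\Lambda_n$ be the maximum of this entropy over all distributions on trees. We prove that $\Lambda_n/\log n$ converges to a constant $\kappa$. For error probability $\delta=o(1)$ with $\log(1/\delta)=o(\log n)$, we show that the optimal expected number of queries for Graph Connectivity is
\[
(\kappa\pm o(1))\,\frac{\binom n2\log n}{(1-2p)\log\frac{1-p}{p}}.
\]

We do not obtain a closed form for $\kappa$, but we prove that $0.52\le\kappa\le 5/7$. This excludes both natural candidates. Testing all pairs to the same confidence gives the constant $1$, so that algorithm is not optimal. The hard distribution of Gu, Li and Xu can be solved with the constant $1/2$, and we construct random trees that are strictly harder.
\end{abstract}

\section{Introduction}

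In the noisy query model of \cite{FRPU94}, an algorithm reads input bits adaptively, and each reading is wrong independently with probability $p\in(0,1/2)$. A bit may be read many times. For several problems the optimal number of queries is now known up to a factor $1\pm o(1)$. These include Threshold \cite{WGZW24,GLX25} and, with comparison queries, Sorting \cite{GX23}. The leading constants in these results are simple expressions in $p$. The basic quantity is
\[
D=(1-2p)\log\frac{1-p}{p},
\]
the Kullback--Leibler divergence between a reading of a $0$ and a reading of a $1$.

In Graph Connectivity, the input bits are the $N=\binom n2$ vertex pairs of an undirected graph, and the task is to decide whether the graph is connected. \cite{GLX25} proved that this takes $\Theta(n^2\log n)$ queries. Their hard input is a uniform spanning tree (UST) of the complete graph, from which one balanced edge may have been deleted. Later, \cite{GLX26} derived the same bound more simply from a general theorem on Boolean functions. The related problem of finding a spanning tree inside a known host graph was studied in \cite{FGP22}. All of these bounds hold up to constant factors. To our knowledge, the leading constant for Graph Connectivity was not even known to exist.

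\subsection{The leading constant}

Let $Q(n,\delta)$ be the least worst-case expected number of queries of an algorithm for Graph Connectivity that errs with probability at most $\delta$ on every $n$-vertex graph. Our first result expresses $Q(n,\delta)$ through an extremal problem on trees that involves neither noise nor algorithms.

\begin{definition}[Exchange entropy]
Let $T$ be a random tree on $[n]$, and let $f$ be a uniformly random non-edge of $T$. The \emph{exchange entropy} of $T$ is the conditional entropy $H(f\mid T+f)$. Let $\Lambda_n$ be its maximum over all distributions of $T$.
\end{definition}

The graph $T+f$ has one cycle, and the exchange entropy measures how well $f$ is hidden on it. In particular, $\Lambda_n\le\log n$.

\begin{theorem}[Noisy query complexity of Graph Connectivity]\label{thm:main}
The limit $\kappa=\lim_{n\to\infty}\Lambda_n/\log n$ exists. For every fixed $p\in(0,1/2)$ and every $\delta=o(1)$ with $\log(1/\delta)=o(\log n)$,
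\[
Q(n,\delta)=(\kappa\pm o(1))\,\frac{N\log n}{D}.
\]
The lower bound holds even if the input is promised to be a forest with at most two components.
\end{theorem}

Thus every distribution on trees yields a lower bound, and the best of these bounds is asymptotically exact. The matching algorithm works on all graphs, so cycles in the input do not affect the leading term.

\subsection{Trees that are harder than uniform}

There are two natural guesses for $\kappa$. The first is $1$. The asymmetric bit test of \cite{GLX25} misses an edge with probability $\delta/n$ at a cost of about $\log(n/\delta)/D$ queries per non-edge, and this suffices to find a spanning tree.

The second guess is $1/2$. If $T$ is a UST, then given $T+f$, the edge $f$ is uniform on the cycle. This cycle typically has length $\Theta(\sqrt n)$ \cite{MM70}, so the exchange entropy is $(1/2\pm o(1))\log n$. No sharper analysis of the hard distribution of \cite{GLX25} can give more.

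\begin{proposition}\label{prop:ust}
On the hard distribution of \cite{GLX25}, Graph Connectivity can be solved with error probability $o(1)$ using $(1/2+o(1))N\log n/D$ queries in expectation.
\end{proposition}

Our second result shows that both guesses are wrong.

\begin{theorem}[Bounds on the constant]\label{thm:kappa}
We have $0.52\le\kappa\le 5/7$.
\end{theorem}

The lower bound comes from an explicit family of random trees. We have no reason to think that either endpoint is the true value.

\begin{open}
Determine $\kappa$.
\end{open}

\begin{open}
Find the leading term of $Q(n,\delta)$ when $\delta$ is a constant or is polynomially small in $n$. Find the leading term for $s$-$t$ Connectivity.
\end{open}

\section{Technical overview}

\subsection{Proof overview for the lower bound}

We do not use the three-phase method of \cite{GLX25,GLX26}. Instead, we compare the runs of an algorithm with its run on the graph $U=T+f$. Deleting one edge of the cycle leaves $U$ connected, and deleting two does not. A truncated second moment calculation turns this into a bound on the likelihood ratio that the algorithm collects on $f$. It shows that $f$ is queried at least about $H(f\mid U)/D$ times. Since $f$ is a uniform non-edge, the lower bound follows.

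\subsection{Proof overview for the algorithm}

\paragraph{A local problem.}
We use a local version $h(m)$ of the exchange entropy. Two independent rooted trees with at most $m$ leaves are joined at uniformly random leaves, and one has to locate the junction. Inserting decoy junctions shows that $\Lambda_n$ is essentially at least $h(n)$. In the other direction, every large fixed $m$ gives an algorithm with constant about $h(m)/\log m$. Together with the lower bound, these two facts force all the limits to exist and agree.

\paragraph{Code lengths as query budgets.}
The algorithm grows a forest of verified edges. By spending about $t/D$ queries per non-edge, it misses a true edge with probability $e^{-t}$. For a pair $uv$, we take $t$ to be the length of a codeword that locates the junction between the pendant subtrees around $u$ and $v$. This codeword has one part for each scale. For a typical pair, each part has length about $h(m)$. Along a path of true edges, Kraft's inequality bounds the sum of the probabilities $e^{-t}$, so few edges of the path are missed.

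\paragraph{Repairing a run.}
The budgets depend on the forest found so far, which in turn depends on which edges were missed. We handle this with a Peierls-type argument \cite{Pei36}. We compare a run that misses a set of edges with the run that finds these edges at the start. The budgets are designed so that this repair can only lower them. This monotonicity also lets us treat inputs with cycles.

\subsection{Proof overview for the bounds on \texorpdfstring{$\kappa$}{kappa}}

Trees with longer paths than a UST offer more places to hide $f$, but the surroundings of $f$ start to look different from the rest of the cycle. In our construction, raising the exponent of the path length gains entropy at first order and loses it only at second order. This gives $\kappa>1/2$.

For the upper bound, the path from a uniformly random leaf to the root must often pass subtrees larger than everything seen so far. These subtrees help to locate the junction.

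\section{Preliminaries}

Logarithms are natural, $p$ is fixed, and $\lambda=\log\frac{1-p}p$. We write $\up{t}$ for $t$ rounded up to a multiple of $\lambda$.

We use two standard facts on entropy. The first is Gibbs' inequality: if $\omega\ge0$ and $\sum_x\omega(x,y)\le Z(y)$, then $H(X\mid Y)\le\bE\log(Z(Y)/\omega(X,Y))$. For the second, suppose that $(X,Y)$ and $(X',Y')$ can be coupled to agree with probability at least $1-\epsilon$, and that $X$ takes at most $a$ values. Conditioning on whether they agree gives
\begin{equation}\label{eq:continuity}
H(X\mid Y)\le H(X'\mid Y')+\epsilon\log a+\log2.
\end{equation}

\subsection{Probes}

We use Wald's sequential test \cite{Wal47} with asymmetric thresholds, as in \cite{GLX25}. The \emph{score} of a pair is $\lambda$ times the number of $1$ answers it has received, minus $\lambda$ times the number of $0$ answers. Let $t$ be a positive multiple of $\lambda$. To \emph{probe a pair to depth $t$} is to query it until its score is at most $-t$ or at least $4\log n$. In the second case the pair is \emph{found}. Scores are kept between probes.

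Fix the input graph $G$, and give each pair an infinite sequence of answers. The \emph{clock} $\chi_f$ of an edge $f\in G$ is minus the least score along its sequence. The clocks are independent multiples of $\lambda$. By the gambler's ruin formula,
\[
\bP(\chi_f\ge t)=e^{-t}\qquad\text{for }t\in\{0,\lambda,2\lambda,\dots\}.
\]
An \emph{ideal probe} of $f$ to depth $t$ finds $f$ exactly when $f\in G$ and $\chi_f<t$. The \emph{total depth} of a run is the sum, over all pairs, of the greatest depth to which the pair is probed.

\begin{lemma}\label{lem:probe}
With probability at least $1-n^{-2}$, all probes agree with ideal probes. Suppose an algorithm makes queries only through probes, finds at most $n-1$ pairs, and always has total depth at most $B$. Then it makes at most $(B+O(n\log n))/D$ queries in expectation.
\end{lemma}
\begin{proof}
A disagreement requires that the score of a non-edge reaches $4\log n$, or that the score of an edge returns to $0$ after reaching $4\log n$. For each pair this has probability at most $n^{-4}$.

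Consider the sum of the scores of the edges minus the sum of the scores of the non-edges. It grows by $D$ in conditional expectation with every query, and it never exceeds $B+n(4\log n+\lambda)$. Optional stopping gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ust}]
In this distribution, $T$ is a UST conditioned to have an edge with at least $n/21$ vertices on each side. The input is either $T$, or $T$ with such an edge deleted. Let $s_T(e)$ be the size of the smaller side of $e$. By \cite[Section~5.2]{GLX25}, the conditioning event has probability $\Omega(1)$, and $n^{-3/2}\sum_e s_T(e)$ is bounded in probability for a UST.

Probe every pair to depth $\up{\frac12\log n+\log\log n}$, skipping pairs that are already connected by found pairs. Accept if some component has more than $20n/21$ vertices. With ideal probes, a disconnected input is never accepted. On input $T$, the expected number of vertices separated from a centroid is at most $\sum_e s_T(e)/(\sqrt n\log n)$. Hence $T$ is accepted with probability $1-o(1)$. Lemma~\ref{lem:probe} bounds the cost.
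\end{proof}

\subsection{Junction entropy}

A \emph{hierarchy} is a finite unlabeled rooted tree in which every non-leaf vertex has at least two children. We write $|A|$ for the number of leaves of a hierarchy $A$; a single vertex has one leaf. A \emph{letter} consists of a root with one or more hierarchies as its child subtrees. Its \emph{weight} is its number of leaves. A \emph{word} $W$ is a finite sequence of letters, and $\wt W$ is its total weight. We write $W\diamond W'$ for $W$ followed by the reversal of $W'$.

Let $x$ be a leaf of a hierarchy $A$, and let $z_1,\dots,z_s$ be its proper ancestors, starting from the root. The word $W(A,x)$ has $s$ letters. Its $i$-th letter is the subtree at $z_i$ without the child subtree that contains $x$. Thus $\wt{W(A,x)}=|A|-1$.

\begin{definition}[Junction entropy]
An \emph{$m$-source} is the law of $W(A,x)$, where $A$ is a random hierarchy with at most $m$ leaves and $x$ is a uniformly random leaf of $A$. Let $h(m)$ be the maximum of $H(W\mid W\diamond W')$, where $W,W'$ are independent samples from the same $m$-source.
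\end{definition}

Given $W\diamond W'$, the word $W$ is determined by its length. Hence $h(m)\le\log m$.

\section{The lower bound}

\subsection{From exchange entropy to queries}

\begin{proposition}\label{prop:lower}
Let $n\ge3$. Suppose an algorithm for Graph Connectivity errs with probability at most $\delta$ on every forest with at most two components. Then on some tree its expected number of queries is at least
\[
\frac{N-n+1}{D}\left(\Lambda_n-(\delta+\sqrt\delta)\log n-2\log\log n-2\right).
\]
\end{proposition}
\begin{proof}
We may assume that the expected cost is finite on every tree. Let $(T,f)$ attain $\Lambda_n$. Fix a value $U$ of $T+f$, and let $\pi$ be the conditional law of $f$. It is supported on the cycle of $U$. Below, $g$ and $g'$ range over its support.

For a graph $G$, let $\bP_G$ be the measure on finite complete transcripts, including the random coins and the output. It has total mass at most $1$. Let $L_g=e^{-s}$, where $s$ is the final score of $g$. Then
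\[
d\bP_{U-g}=L_g\,d\bP_U,\qquad d\bP_{U-g-g'}=L_gL_{g'}\,d\bP_U\quad(g\ne g').
\]
Put $\theta=1/\log^2n$, $y_g=\pi(g)L_g$ and $Z=\sum_g y_g\mathbf 1\{y_g\le\theta\}$. Each $U-g$ is a tree, and each $U-g-g'$ is a forest with two components. Therefore
\begin{align*}
\int_{\mathrm{reject}}Z\,d\bP_U&\le\sum_g\pi(g)\bP_{U-g}(\mathrm{reject})\le\delta,\\
\int_{\mathrm{accept}}Z^2\,d\bP_U&\le\sum_{g\ne g'}\pi(g)\pi(g')\bP_{U-g-g'}(\mathrm{accept})+\theta\sum_g\pi(g)\le\delta+\theta.
\end{align*}
By the Cauchy--Schwarz inequality,
\[
\sum_g\pi(g)\bP_{U-g}(y_g\le\theta)=\int Z\,d\bP_U\le\delta+\sqrt\delta+\frac1{\log n}.
\]
For every $y>0$ we have $\log y\ge\log\theta-\mathbf 1\{y\le\theta\}\log n-1/(ny)$. Also $\sum_g\pi(g)\bE_{U-g}[1/(ny_g)]\le1$, because $\bE_{U-g}[1/L_g]\le1$. It follows that
\[
\sum_g\pi(g)\,\bE_{U-g}\log L_g\ge H(\pi)-(\delta+\sqrt\delta)\log n-2\log\log n-2.
\]
By Wald's identity, $\bE_{U-g}\log L_g$ is $D$ times the expected number of queries to $g$ on input $U-g$. Averaging over $U$ therefore bounds the expected number of queries to $f$ on input $T$. The claim follows because $f$ is uniform among the $N-n+1$ non-edges of $T$.
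\end{proof}

\subsection{From junction entropy to exchange entropy}

\begin{proposition}\label{prop:realize}
We have $\Lambda_n\ge h(\lfloor n/\log^4n\rfloor)-o(\log n)$.
\end{proposition}
\begin{proof}
Put $m=\lfloor n/\log^4n\rfloor$ and $b=\lceil\log n\rceil$. Let $P$ be a law on hierarchies that attains $h(m)$, and let $P'(A)\propto P(A)/|A|$. Put $\mu=\bE_{P'}|A|$ and $q=\lfloor n/(\mu(b+8))\rfloor$.

\paragraph{The construction.}
To insert a \emph{decoy} into an edge, subdivide it by four vertices and attach $b-1$ pendant vertices to each of the outer two. To \emph{dress} a hierarchy $A$, first join its root to a fixed hub vertex $o$. Then insert a decoy into each edge, including the hub edge, independently with probability $1/b$. Finally attach $b$ pendant vertices, called \emph{tips}, to each leaf of $A$. A tip is \emph{usable} if the edge above its leaf received no decoy.

For large $n$, a dressed hierarchy has at most $6bm$ vertices besides $o$. In expectation it has at most $(b+7)|A|$ such vertices and exactly $(b-1)|A|$ usable tips.

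Independently sample $A_1,A_2\sim P$ with uniform leaves $x_1,x_2$, and $A_3,\dots,A_q\sim P'$. Dress them all, conditioned on there being no decoy directly above $x_1$ or $x_2$. Let $f$ join a uniform tip of $x_1$ to a uniform tip of $x_2$. Shuffle the $q$ hierarchies. If there are fewer than $n$ vertices, add pendant vertices at $o$ to reach $n$. Label the vertices uniformly at random, and call the resulting tree $T$.

\paragraph{The edge $f$ is almost uniform.}
The probability of $(A_1,x_1)$ is proportional to $P'(A_1)$, and likewise for $(A_2,x_2)$. Hence, given the shuffled dressed hierarchies and the labels, $f$ is uniform among the pairs of usable tips in different hierarchies.

The total size and the number of usable tips have standard deviation $O(\sqrt{bmn})=o(n/b)$. By Chebyshev's inequality, with probability $1-o(1)$ the tree has exactly $n$ vertices and $(1-o(1))n$ usable tips. Each dressed hierarchy has $o(n)$ vertices. So $(T,f)$ is within total variation distance $o(1)$ of a random tree on $[n]$ with a uniform non-edge. Since $f$ takes polynomially many values, \eqref{eq:continuity} gives $\Lambda_n\ge H(f\mid U)-o(\log n)$, where $U=T+f$.

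\paragraph{The edge $f$ is hidden.}
Let $W=W(A_1,x_1)$, $W'=W(A_2,x_2)$ and $Y=W\diamond W'$. Let $Z$ record the hub, the direction of the cycle that leaves the hub into $A_1$, and the vertices of $U$ that are roots of letters of $Y$.

Consider the following experiment, which depends only on $Y$. Form a directed cycle through $o$ and the roots of the letters of $Y$, in order. Insert a decoy into each edge of the cycle and of the letters independently with probability $1/b$, and attach tips to the leaves. Then add $q-2$ dressed samples from $P'$, pad and label as above.

In $U$, the leaves $x_1,x_2$ with their tips and the edge $f$ form exactly a decoy. So the law of $(U,Z)$ given $(W,W')$ is the law of this experiment, conditioned on one specified cycle edge receiving a decoy. That event has probability $1/b$. Hence the conditional mutual information satisfies $I(W;U,Z\mid Y)\le\log b$. Since $(f,U,Z,Y)$ determines $W$,
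\[
H(f\mid U)\ge H(W\mid U,Z,Y)\ge h(m)-\log b.\qedhere
\]
\end{proof}

\section{A matching algorithm}

This section proves the following proposition.

\begin{proposition}\label{prop:upper}
Fix an integer $K\ge5$ and put $\eta=1/K$. For every sufficiently large fixed $m$, and all $n$ sufficiently large in terms of $p$, $K$ and $m$,
\[
Q(n,2n^{-\eta})\le\left(\frac{h(m)+3}{\log(m/\log m)}+7\eta\right)\frac{N\log n}{D}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of $h(m)/\log m$. For every fixed $\eta$ we have $\delta\ge2n^{-\eta}$ for large $n$. The numbers $\lfloor n/\log^4n\rfloor$ take every large integer value. So Propositions~\ref{prop:realize}, \ref{prop:lower} and~\ref{prop:upper} give, in turn,
\[
\kappa_+\le\limsup_n\frac{\Lambda_n}{\log n}\le\limsup_n\frac{D\,Q(n,\delta)}{N\log n}\le\kappa_-.
\]
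Propositions~\ref{prop:realize} and~\ref{prop:lower} also show that both middle sequences have lower limit at least $\kappa_-$. Hence both converge to $\kappa=\kappa_-=\kappa_+$. The statement about forests follows from Proposition~\ref{prop:lower}.
\end{proof}

This proof also shows that
\begin{equation}\label{eq:kappa}
\kappa=\lim_{m\to\infty}\frac{h(m)}{\log m}.
\end{equation}

\subsection{Codes}

An \emph{$m$-code} is a symmetric function $d$ on pairs of words with the following properties. Here $\ell=\log(\wt W+\wt{W'}+1)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $W$ or $W'$ is empty, then $d(W,W')=0$.
\item If both are nonempty and one has weight at least $m$, then $d(W,W')=\ell$.
\item In all other cases, $d(W,W')$ is an integer in $[0,\ell+2]$.
\item For every word $Y$, we have $\sum_{W\diamond W'=Y}e^{-d(W,W')}\le4$.
\end{enumerate}
There are only finitely many $m$-codes.

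\begin{lemma}\label{lem:code}
For every $m$-source there is an $m$-code $d$ with $\bE\,d(W,W')\le h(m)+2$, where $W,W'$ are independent samples from the source.
\end{lemma}
\begin{proof}
Let $\pi(W,W')$ be the conditional probability of $(W,W')$ given $W\diamond W'$, or $0$ if $W\diamond W'$ has probability zero. This function is symmetric. In case (c), put $d=\lceil\log(2/(\pi+e^{-\ell}))\rceil$, which is at most $\min\{\log(1/\pi),\ell\}+2$. Cases (a), (b) and (c) contribute at most $2$, $1$ and $1$ to the sum in (d).
\end{proof}

We now apply such codes to large trees, one scale at a time. Put $M=m/\log m$.

A \emph{pointed tree} $A$ is a rooted tree with a distinguished vertex $u$, or the empty tree. A \emph{truncation} of $A$ is the full subtree rooted at $u$ or at an ancestor of $u$, still pointed at $u$. The empty tree also counts as a truncation. The truncations form a chain. For a vertex $z$ on the path from the root to $u$, the \emph{bush} of $z$ is its component after the edges of this path are deleted. It is rooted at $z$.

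Give each vertex an independent \emph{level} $\xi\in\{0,1,\dots\}$ with $\bP(\xi\ge l)=M^{-l}$. For $l\ge1$, let $A^l$ be the largest truncation with no vertex of level at least $l$. We turn each bush of $A^l$ that contains a vertex of level $l-1$ into a letter, in three steps:
\begin{enumerate}[nosep]
\item Give every vertex of level $l-1$ a new leaf as a child.
\item Delete the old vertices that have no new leaf below them.
\item Suppress the non-root vertices that have exactly one child.
\end{enumerate}
These letters, read from the root towards $u$, form the word $W_l(A)$.

List the vertices so that every truncation is an initial segment. A vertex of level at least $l-1$ has level at least $l$ with probability $1/M$, so
\begin{equation}\label{eq:tail}
\bP(\wt{W_l(A)}\ge w)\le(1-1/M)^w,\qquad \bE\wt{W_l(A)}\le M.
\end{equation}

For $m$-codes $d_1,\dots,d_j$ and pointed trees $A,B$, define
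\[
c_j(A,B)=\sum_{l=1}^j\bE\,d_l(W_l(A),W_l(B)),\qquad c_j^*(A,B)=\max_{A',B'}c_j(A',B').
\]
The expectation is over independent levels on $A$ and on $B$. The maximum is over truncations $A'$ of $A$ and $B'$ of $B$. Both functions are deterministic and symmetric, and truncating an argument cannot increase $c_j^*$.

\begin{lemma}[Kraft inequality]\label{lem:kraft}
Consider a tree with at most $S$ vertices and a path $z_1,\dots,z_s$ in it. For $0\le i\le s$, split the tree between $z_i$ and $z_{i+1}$. Let $A_i$ be the first part, rooted at $z_1$ and pointed at $z_i$. Let $B_i$ be the second part, rooted at $z_s$ and pointed at $z_{i+1}$. Here $A_0$ and $B_s$ are empty, and we allow the empty tree with $s=0$. Then
\[
\sum_{i=0}^se^{-c_j(A_i,B_i)}\le4^j(1+SM^{-j}).
\]
\end{lemma}
\begin{proof}
Fix the levels. Call a path vertex an \emph{$l$-wall} if its bush has a vertex of level at least $l$. The $l$-walls divide the positions $0,\dots,s$ into \emph{$l$-blocks}. The $0$-blocks are single positions.

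The word $W_l(A_i)\diamond W_l(B_i)$ is the same for all $i$ in an $l$-block. Its letters come from the $(l-1)$-walls inside the block, so its splittings correspond exactly to the $(l-1)$-blocks inside the block. By (d) and induction on $l$, the sum of
\[
\exp\Big(-\sum_{l'\le l}d_{l'}(W_{l'}(A_i),W_{l'}(B_i))\Big)
\]
over an $l$-block is at most $4^l$. The expected number of $j$-blocks is at most $1+SM^{-j}$. Take expectations and apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:star}
For all pointed trees $A,B$,
\[
c_j^*(A,B)\le j(\log(2M+1)+2),\qquad c_j^*(A,B)\le c_j(A,B)+2\log(2jM+1)+4.
\]
\end{lemma}
\begin{proof}
The first bound follows from $d\le\ell+2$, \eqref{eq:tail} and Jensen's inequality.

For the second, fix truncations $A',B'$ and the levels. If $A'$ has a vertex of level at least $l$, then $W_l(A')=W_l(A)$. If it has no vertex of level at least $l-1$, then $W_l(A')$ is empty. At most one value of $l$ falls under neither case, and the same holds for $B'$. Apart from these two values, the $l$-th term for $(A',B')$ is either zero or equal to the $l$-th term for $(A,B)$. Truncation does not increase the weight of a word. So each exceptional term is at most
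\[
2+\log\Big(1+\sum_{l\le j}(\wt{W_l(A)}+\wt{W_l(B)})\Big).
\]
Take expectations and use \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:average}
Let $m$ be sufficiently large and $l\ge2$. Let $A,B$ be independent and identically distributed random pointed trees. Suppose that, given the underlying rooted tree, the distinguished vertex is uniform whenever the tree is nonempty. Then some $m$-code $d$ satisfies $\bE\,d(W_l(A),W_l(B))\le h(m)+3$.
\end{lemma}
\begin{proof}
Let $W^\circ$ be the word $W_l(A)$ computed after resetting the level of $u$ to $0$. It differs from $W_l(A)$ with probability at most $M^{-(l-1)}\le1/M$.

To find the law of $W^\circ$, fix a nonempty underlying tree and instead reset the level of $u$ to $l-1$. Both resets give the same $A^l$. Given the resulting levels, $u$ is uniform among the vertices of level $l-1$. The maximal full subtrees with no vertex of level at least $l$ are disjoint, and $A^l$ is the one that contains $u$. So, given also this subtree, $u$ is uniform among its vertices of level $l-1$.

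Apply the three steps above to the whole subtree, and also remove the root if it has one child. The result is a hierarchy in which the new leaf of $u$ is uniform, and the word of that leaf is $W^\circ$. An empty $A$ corresponds to the one-vertex hierarchy.

Now replace every hierarchy with more than $m$ leaves by a single vertex. This gives an $m$-source. By \eqref{eq:tail}, it can be coupled to agree with $W_l(A)$ except with probability $1/M+1/m$. Take the code of Lemma~\ref{lem:code} for this source. By the Cauchy--Schwarz inequality and \eqref{eq:tail}, the exceptional events add $O(M^{-1/2}\log M)\le1$ to the expectation.
\end{proof}

\subsection{The algorithm}

Take $m$ so large that Lemma~\ref{lem:average} applies, $\log4\le\frac\eta2\log M$, and $\log(2M+1)+2\le2\log M$. Put
\[
R=K-3,\qquad S_i=n^{i\eta},\qquad \sigma=4\eta\log n.
\]
Let $j_0=0$, and for $i\ge1$ let $j_i$ be the largest $j$ with $M^j\le S_i/\log^2n$. In the rest of this section, implicit constants may depend on $p$, $K$ and $m$.

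Deleting an edge $e$ from a forest $F$ splits one component into two \emph{branches}. Each is rooted at its endpoint of $e$. In a component with more than $2S$ vertices, any two branches with at most $S$ vertices are disjoint or nested.

The algorithm keeps a forest on $[n]$, initially with no edges, and runs rounds $0,1,\dots,R+1$. In round $i$ it scans all pairs in a fixed order. If the endpoints of the pair $f$ lie in different components of the current forest, it probes $f$ to depth $t_i(f)$, and adds $f$ to the forest if $f$ is found. Let $F_i$ be the forest after round $i$. The depths are defined for all pairs as follows.

\paragraph{Round $0$.} Put $t_0(f)=\up\sigma$.

\paragraph{Round $i$, for $1\le i\le R$.}
Call a component of $F_{i-1}$ \emph{large} if it has more than $2S_i$ vertices, and \emph{small} otherwise. For $u$ in a large component, the \emph{fringe} $\Phi_i(u)$ is the largest branch of $F_{i-1}$ that contains $u$ and has at most $S_i$ vertices (the name follows \cite{Ald91}). It is pointed at $u$, and it is empty if there is no such branch. Its nonempty truncations are exactly the branches that contain $u$ and have at most $S_i$ vertices. As vertex sets, two fringes are equal or disjoint.

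For each $l$ with $j_{i-1}<l\le j_i$, choose the $m$-code $d_l$ that minimizes the sum of
\[
a_l(u,v)=\bE\,d_l\big(W_l(\Phi_i(u)),W_l(\Phi_i(v))\big)
\]
over all ordered pairs $(u,v)$ of vertices in large components, including $u=v$. Break ties by a fixed rule. Put
\[
\tau_i(uv)=\begin{cases}4\log n&\text{if $u$ or $v$ lies in a small component,}\\ \sigma+c^*_{j_i}(\Phi_i(u),\Phi_i(v))&\text{otherwise,}\end{cases}
\]
and $t_i(f)=\max\{t_{i-1}(f)+\lambda,\up{\tau_i(f)}\}$.

\paragraph{Round $R+1$.} Put $t_{R+1}(f)=t_R(f)+\up{2\eta\log n}$.

\medskip
The algorithm accepts if $F_{R+1}$ is a spanning tree, and rejects otherwise. It also stops and rejects as soon as its total depth would exceed
\[
B=\left(\frac{h(m)+3}{\log M}+6.5\eta\right)N\log n.
\]

Until the final proof of this section, we assume that $G$ is connected and that the probes are ideal, and we ignore the limit $B$.

\subsection{Repairing a run}

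In this subsection and the next, we first analyze the algorithm with the codes $d_1,\dots,d_{j_R}$ fixed in advance. The number of possible sequences of codes is at most $n^\rho$ for a constant $\rho=\rho(m)$. Put $r=\lceil(\rho+3)/\eta\rceil$.

A \emph{history} $\bF=(F_0,\dots,F_i)$, with $i\le R$, is an increasing sequence of forests in $G$. It determines the depths $t_0,\dots,t_i$. Let $\bP(\bF)$ be the probability that the algorithm produces it. We use the following terms.
\begin{itemize}
\item Round $s\ge1$ is \emph{clean} if no edge of $G$ that touches a small component of $F_{s-1}$ joins two components of $F_s$.
\item $F_s$ is \emph{sparse} if the following holds among its components with more than $2S_{s+1}$ vertices. No branch with at most $S_{s+1}$ vertices in one of them is joined by edges of $G$ to $r$ of the others.
\item $\bF$ is \emph{regular} if rounds $1,\dots,i$ are clean and $F_0,\dots,F_{i-1}$ are sparse.
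\item A \emph{link set} for $\bF$ is a set $X\subseteq G\setminus F_i$ such that $F_i\cup X$ is a forest. The \emph{repaired history} is $\bF+X=(F_0\cup X,\dots,F_i\cup X)$.
\end{itemize}
If $\bF$ is regular, then for each $1\le s\le i$ the edges of a link set touch only large components of $F_{s-1}$.

\begin{lemma}[Repair]\label{lem:repair}
There is a constant $C=C(p,K,r)$ such that every regular history $\bF=(F_0,\dots,F_i)$ and every link set $X$ satisfy
\[
\bP(\bF)\le\bP(\bF+X)\prod_{e\in X}C\exp(-t_i(e)),
\]
where $t_i$ is computed from $\bF$.
\end{lemma}
\begin{proof}
Primes denote quantities computed from $\bF+X$.

\paragraph{Depths can only decrease.}
Fix $1\le s\le i$. The forests $F_{s-1}$ and $F'_{s-1}$ have the same small components. Let $A$ be a branch with at most $S_s$ vertices in a large component of $F'_{s-1}$.

We claim that $A$ contains no endpoint of an edge $xy\in X$. Suppose $x\in A$. The component of $x$ in $F_{s-1}$ is large, so it contains the unique edge of $F'_{s-1}$ that leaves $A$. That edge is therefore not $xy$, and so $y\in A$. Then the component of $y$ contains the same edge. This is impossible, because $x$ and $y$ lie in different components of $F_{s-1}$.

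Hence $A$ is also a branch of $F_{s-1}$, and $\Phi'_s(u)$ is a truncation of $\Phi_s(u)$. The two are equal if $\Phi_s(u)$ contains no endpoint of $X$. It follows that $\tau'_s\le\tau_s$ and $t'_s\le t_s$ for all pairs.

\paragraph{Comparing the probabilities.}
Put $t_{-1}=0$. The history $\bF$ occurs exactly when the following conditions hold.
\begin{itemize}[nosep]
\item Each edge $f$ added in round $s$ has $t_{s-1}(f)\le\chi_f<t_s(f)$.
\item Each edge $f\in G\setminus F_i$ has $\chi_f\ge t_{s(f)}(f)$. Here $s(f)$ is the last round of the history in which the endpoints of $f$ are separated at its turn, or $-1$ if there is none.
\end{itemize}
So $\bP(\bF)$ is a product with one factor for each edge of $G$, and so is $\bP(\bF+X)$. We compare them factor by factor. Put $C_0=1/(1-e^{-\lambda})$.

For $f\notin F_i\cup X$ we have $s'(f)\le s(f)$ and $t'\le t$, so the repair does not decrease the factor. For $f\in X$ the factor changes from $\exp(-t_i(f))$ to at least $1/C_0$. For $f\in F_0$ it is unchanged.

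Let $f$ be added in round $s\ge1$, and write $a=t_{s-1}(f)$. Its factor is
\[
\max\left\{e^{-a}/C_0,\ e^{-a}-e^{-\up{\tau_s(f)}}\right\},
\]
which is decreasing in $a$. So the repair does not decrease this factor if $\tau'_s(f)=\tau_s(f)$. In any case, it divides the factor by at most $C_0$.

If $\tau'_s(f)\ne\tau_s(f)$, then $f$ joins two large components of $F_{s-1}$, and one of its endpoints lies in a fringe that contains an endpoint of $X$. There are at most $2|X|$ such fringes. The edges added at one fringe lead to distinct components, and $F_{s-1}$ is sparse. So there are at most $2r|X|$ such edges $f$ in round $s$. The lemma follows with $C=C_0^{1+2rK}$.
\end{proof}

\subsection{Counting missed edges}

An edge of a forest is \emph{$S$-heavy} if both of its branches have more than $S$ vertices. The heavy edges of a component form a subtree. The \emph{cells} are the components that remain when the heavy edges are deleted. Each cell has at most one vertex incident with heavy edges.

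A \emph{segment} is a path of one or more heavy edges such that its inner vertices meet no other heavy edges, and their cells have at most $S$ vertices in total. These cells span a tree, the \emph{interior} of the segment.

\begin{lemma}\label{lem:segments}
Let $\Omega$ be a vertex set with at most $\beta$ edges of the forest leaving it. The $S$-heavy edges that touch $\Omega$ can be partitioned into at most $3(|\Omega|/S+\beta)$ segments.
\end{lemma}
\begin{proof}
Put $w=|\Omega|/S+\beta$. A union of cells that meet $\Omega$ either lies inside $\Omega$ or contains a non-heavy edge leaving $\Omega$.

Form a forest from the heavy edges that touch $\Omega$, giving each edge its own copy of any endpoint outside $\Omega$. Each leaf outside $\Omega$ corresponds to a heavy edge leaving $\Omega$. Each leaf inside $\Omega$ has a cell with more than $S$ vertices. So there are at most $w$ leaves. Hence the forest splits into at most $2w$ paths whose inner vertices lie in $\Omega$ and meet no other heavy edges.

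Walk along each path. End the current segment at an inner vertex whenever including its cell would bring the interior above $S$ vertices. Charge this break to the interior together with that cell. The charged sets are disjoint, and each has more than $S$ vertices. So there are at most $w$ breaks.
\end{proof}

\begin{lemma}\label{lem:count}
Fix a history $\bF'=(F'_0,\dots,F'_i)$ and a vertex set $\Omega$ with at most $\beta$ edges of $F'_i$ leaving it. Let $X$ range over the sets of $k$ edges touching $\Omega$ such that $\bF'=\bF+X$ for a regular history $\bF$ with link set $X$. For large $n$,
\[
\sum_X\prod_{e\in X}\exp(-t_i(e))\le\frac1{k!}\left(3n^{-3\eta}\left(\frac{|\Omega|}{S_i}+\beta\right)\right)^k,
\]
where $t_i$ is computed from $\bF$, which is determined by $\bF'$ and $X$.
\end{lemma}
\begin{proof}
If $i=0$, then at most $|\Omega|+\beta$ edges of $F'_0$ touch $\Omega$, and $\exp(-t_0)\le n^{-4\eta}$. This gives the claim.

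Let $i\ge1$. Apply Lemma~\ref{lem:segments} to $F'_{i-1}$ with $S=S_i$. An edge $e$ of a segment splits the interior into pointed trees $A_e,B_e$, as in Lemma~\ref{lem:kraft}. Put $\omega(e)=\exp(-\sigma-c_{j_i}(A_e,B_e))$. By Lemma~\ref{lem:kraft}, the sum of $\omega$ over a segment is at most
\[
n^{-4\eta}\cdot n^{\eta/2}(1+M\log^2n)\le n^{-3\eta}.
\]
The weights $\omega$ do not depend on $X$. It therefore suffices to show that $\exp(-t_i(e))\le\omega(e)$ for $e\in X$.

The edges of $X$ join large components of $F_{i-1}$, so they are $S_i$-heavy in $F'_{i-1}$. No segment contains two of them, since otherwise its interior would contain a large component. Hence, for $e=xy\in X$, each of $A_e$ and $B_e$ is empty or is a branch of $F_{i-1}$ with at most $S_i$ vertices. With the endpoints named accordingly, they are truncations of $\Phi_i(x)$ and $\Phi_i(y)$. By the definition of $c^*$, we get $t_i(e)\ge\sigma+c_{j_i}(A_e,B_e)$.
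\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
Run the algorithm with its adaptively chosen codes. With probability at least $1-2n^{-2}$, the forest $F_i$ has at most $n^{1-2\eta}/S_i$ components for every $0\le i\le R$.
\end{lemma}
\begin{proof}
First fix the codes and $i$. We bound the probability that $(F_0,\dots,F_i)$ is regular, while $F_i$ has too many components or is not sparse.

\paragraph{Too many components.}
Put $k=\lfloor n^{1-2\eta}/S_i\rfloor\ge\lfloor n^\eta\rfloor$. If $F_i$ has more than $k$ components, then there is a link set of size $k$, because $G$ is connected. Apply Lemma~\ref{lem:repair}, and then Lemma~\ref{lem:count} with $\Omega=[n]$. The probabilities $\bP(\bF')$ sum to $1$, so this event has probability at most
\[
\frac{(3Cn^{1-3\eta}/S_i)^k}{k!}\le\big(O(n^{-\eta})\big)^k.
\]

\paragraph{Not sparse.}
Let the branch $A$, cut off by the edge $e$, show that $F_i$ is not sparse. Let $X$ contain one edge from $A$ to each of the $r$ other components. Then $X$ is a link set. The edges of $F'_i=F_i\cup X$ that leave $A$ are $e$ and the edges of $X$, and all of them are $S_{i+1}$-heavy. We will place $A$ inside a small set $\Omega$ that depends only on $F'_i$ and the oriented edge $e$.

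Consider the heavy edges and cells of $F'_i$ at scale $S_{i+1}$. Orient the component so that $A$ lies below $e$. For a vertex $z$ below $e$ that meets a heavy edge, let $b(z)$ be the number of heavy edges going down from $z$. For such vertices in $A$ we have $b(z)\ge1$, since otherwise the cell of $z$ would have more than $S_{i+1}$ vertices. Counting edges shows that the sum of $b(z)-1$ over these vertices is $r-1$.

Call a downward heavy path from the lower endpoint of $e$ \emph{admissible} if its vertices satisfy $b(z)\ge1$ and $\sum(b(z)-1)\le r-1$, and their cells have at most $S_{i+1}$ vertices in total. Let $\Omega$ be the union of the cells on admissible paths. Then $A\subseteq\Omega$.

A uniformly random downward walk on the heavy edges follows a given admissible path with probability at least $\prod1/b(z)\ge2^{-(r-1)}$. So there are at most $2^{r-1}$ maximal admissible paths. At most $r$ heavy edges leave each of them downwards. Hence $|\Omega|\le2^rS_{i+1}$, and at most $r2^r$ edges leave $\Omega$.

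Apply Lemmas~\ref{lem:repair} and~\ref{lem:count} with $k=r$, and sum over the at most $2n$ oriented edges of $F'_i$. This event has probability at most $2n\,(O(n^{-2\eta}))^r$.

\paragraph{Adaptive codes.}
For large $n$, these bounds sum over $i$ to at most $n^{1-\eta r}\le n^{-\rho-2}$. On the same clocks, the adaptive run equals the run with fixed codes for one of at most $n^\rho$ sequences. So with probability at least $1-n^{-2}$, none of these events occurs in the adaptive run.

With probability at least $1-n^{-2}$, all clocks are below $4\log n$, and then every round is clean. If both statements hold, induction on $i$ shows that the history is regular, that $F_i$ is sparse, and that the component bound holds.
\end{proof}

\subsection{The total depth}

\begin{lemma}\label{lem:depth}
If the component bounds of Lemma~\ref{lem:progress} hold and $n$ is large, then $\sum_ft_{R+1}(f)\le B$.
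\end{lemma}
\begin{proof}
Call a vertex $u$ \emph{stable} if, for every $1\le i\le R$, it lies in a large component of $F_{i-1}$ and no edge of $F_R\setminus F_{i-1}$ touches $\Phi_i(u)$. For each $i$, the number of vertices that violate this condition is at most $4S_i\cdot n^{1-2\eta}/S_{i-1}=4n^{1-\eta}$. All depths are $O(\log n)$ by Lemma~\ref{lem:star}. So the pairs with an unstable endpoint contribute $o(N)$.

Let $u$ be stable and $i\le i'\le R$. We claim that $\Phi_i(u)$ is the largest truncation of $\Phi_{i'}(u)$ with at most $S_i$ vertices. It is a truncation, because no later edge touches it. Conversely, let $A\ni u$ be a branch of $F_{i'-1}$ with at most $S_i$ vertices. The component of $u$ in $F_{i-1}$ is large, so it contains the edge that leaves $A$. Its intersection with $A$ is therefore a branch of $F_{i-1}$, which lies inside $\Phi_i(u)$. No later edge touches this intersection, so it is all of $A$. This proves the claim.

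The next larger truncation, if there is one, has more than $S_i$ vertices. For $l\le j_i$, it has no vertex of level at least $l$ with probability at most $\exp(-\log^2n)$. Outside this event, $W_l(\Phi_{i'}(u))=W_l(\Phi_i(u))$. Code values are $O(\log n)$, so Lemma~\ref{lem:star} gives, for stable $u$ and $v$,
\[
\tau_{i'}(uv)\le\sigma+\sum_{l=1}^{j_R}a_l(u,v)+O(\log\log n).
\]
Consequently $t_{R+1}(uv)\le6\eta\log n+\sum_la_l(u,v)+O(\log\log n)$.

If $u$ is uniform among the vertices in large components, then it is uniform within its fringe. So for $l\ge2$, Lemma~\ref{lem:average} and the choice of $d_l$ show that $a_l$ sums to at most $(h(m)+3)n^2/2$ over the unordered pairs of stable vertices. Finally, $a_1=O(1)$ and $j_R\le\log n/\log M$. Summing over all pairs proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The limit $B$ and Lemma~\ref{lem:probe} give the query bound on every input. With ideal probes, a disconnected graph is always rejected.

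Let $G$ be connected. By Lemmas~\ref{lem:progress} and~\ref{lem:depth}, with probability at least $1-2n^{-2}$ the history through round $R$ is such that $\sum_ft_{R+1}(f)\le B$ and $F_R$ has at most $n^\eta$ components. Condition on such a history, and choose fewer than $n^\eta$ edges of $G$ that extend $F_R$ to a spanning tree. The clock of each such edge $e$ is conditioned only on $\chi_e\ge t_R(e)$. So $\chi_e\ge t_{R+1}(e)$ has conditional probability at most $n^{-2\eta}$. Hence $F_{R+1}$ is a spanning tree except with probability $n^{-\eta}$.

Including the error in Lemma~\ref{lem:probe}, the error probability is at most $n^{-\eta}+3n^{-2}\le2n^{-\eta}$.
\end{proof}

\section{Bounds on the constant}

By \eqref{eq:kappa}, Theorem~\ref{thm:kappa} follows from Propositions~\ref{prop:052} and~\ref{prop:57} below.

\subsection{Trees that are harder than uniform}

\begin{proposition}\label{prop:052}
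We have $h(m)\ge0.52\log m-O(1)$.
\end{proposition}

Put $\gamma=0.55$ and $\alpha=0.465$. For $0<s<1$ define
\[
\nu(s)=s^{-1-\alpha}(1-s)^{-1-\gamma},\qquad\Psi(s)=\nu(s)^s\,\nu(1-s)^{1-s}.
\]
Let $\zeta=\sum_{j\ge1}j^{-1-\gamma}$.

\begin{lemma}\label{lem:integral}
For all large $k$, we have $\sum_{1\le j<k/2}k^{-1-\gamma}\Psi(j/k)\ge\zeta$.
\end{lemma}
\begin{proof}
As $s\to0$, we have $\Psi(s)-s^{-1-\gamma}=O(s^{-\gamma}\log(1/s))$. So $k^\gamma$ times the difference of the two sides is a Riemann sum that converges to
\[
J(\Psi)=\int_0^{1/2}\big(\Psi(s)-s^{-1-\gamma}\big)\,ds-\int_{1/2}^\infty s^{-1-\gamma}\,ds.
\]
We show that $J(\Psi)>0$ by comparing $\Psi$ with the arithmetic mean $\bar\Psi(s)=s\nu(s)+(1-s)\nu(1-s)$. The recurrence for the beta function, continued analytically, gives
\[
J(\bar\Psi)=\int_0^1s^{-1-\gamma}\big((1-s)^{-\alpha}-1\big)\,ds-\frac1\gamma=\frac{\alpha+\gamma-1}{\gamma}\int_0^1s^{-\gamma}(1-s)^{-\alpha}\,ds.
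\]
Average the last integrand with its reflection about $1/2$. Since $\alpha+\gamma>1$, the result is at least $(s(1-s))^{-1/2}$. Hence $J(\bar\Psi)\ge0.015\pi/0.55>0.085$.

For a bounded random variable $Y$, Taylor's theorem gives $\bE e^Y-e^{\bE Y}\le\frac12\operatorname{Var}(Y)\max e^Y$. Let $s\le1/2$ and $z=s/(1-s)$. Then $\nu(s)/\nu(1-s)=z^{\gamma-\alpha}\le1$, and so
\[
\bar\Psi(s)-\Psi(s)\le\tfrac12(\gamma-\alpha)^2s^{-\gamma}(1-s)^{-\alpha}\log^2z.
\]
Changing variables to $z$, we get
\[
J(\bar\Psi)-J(\Psi)\le\frac{(\gamma-\alpha)^2}2\int_0^1z^{-\gamma}(1+z)^{\alpha+\gamma-2}\log^2z\,dz\le\frac{(\gamma-\alpha)^2}{(1-\gamma)^3}<0.08.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:052}]
We use a Markov branching tree in the sense of \cite{Ald96}. Let $A_1$ and $A_2$ be the hierarchies with one and two leaves. For $k\ge3$, choose $1\le j<k/2$ with probability $q_k(j)\propto\Psi(j/k)$. The root of $A_k$ then has independent copies of $A_j$ and $A_{k-j}$ as its two subtrees.

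Let $V_k$ be the sequence of letter weights in the word of a uniform leaf of $A_k$. Put $w(b)=b^{-1-\gamma}/\zeta$, and extend $w$ multiplicatively to sequences. Define $E_k=H(V_k)+\bE\log w(V_k)$. We claim that
\begin{equation}\label{eq:Ek}
E_k\ge-\alpha\log k-C_1
\end{equation}
for a constant $C_1$. Choose $C_1$ so that this holds for $k\le2$ and for the finitely many $k$ not covered by Lemma~\ref{lem:integral}. For any other $k$, condition on the first weight and use induction. With $s=j/k$,
\begin{align*}
E_k&=\sum_jq_k(j)\left[s\left(\log\frac{w(k-j)}{s\,q_k(j)}+E_j\right)+(1-s)\left(\log\frac{w(j)}{(1-s)q_k(j)}+E_{k-j}\right)\right]\\
&\ge-C_1+\sum_jq_k(j)\log\frac{k^{-1-\gamma-\alpha}\Psi(s)}{\zeta\,q_k(j)}\\
&=-C_1-\alpha\log k+\log\Big(\zeta^{-1}\sum_jk^{-1-\gamma}\Psi(j/k)\Big).
\end{align*}
Lemma~\ref{lem:integral} now gives \eqref{eq:Ek}.

Take the $m$-source given by $A_k$, with $k$ uniform in $[m]$. Let $W,W'$ be independent samples, with weight sequences $V,V'$. Since $V$ determines $k$,
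\[
H(V)+\bE\log w(V)\ge(1-\alpha)\log m-C_1.
\]
Consider a random walk from $0$ with step distribution $w$. The total $w$-mass of the sequences with sum at most $2m$ is the expected number of its visits to $[0,2m]$. This is at most $1/\sum_{b>2m}w(b)=O(m^\gamma)$. By Gibbs' inequality,
\[
H(V\diamond V')\le-2\,\bE\log w(V)+\gamma\log m+O(1).
\]
Given $(V,V')$, the letters are independent, and the law of each depends only on its weight. So the letters reveal nothing about the junction beyond $V\diamond V'$. Therefore
\[
H(W\mid W\diamond W')=2H(V)-H(V\diamond V')\ge(2-2\alpha-\gamma)\log m-O(1),
\]
and $2-2\alpha-\gamma=0.52$.
\end{proof}

\subsection{A limit for all trees}

\begin{proposition}\label{prop:57}
We have $h(m)\le\frac57\log m+O(\log\log m)$.
\end{proposition}

Put $c=2/7$. Let $g(z)=z^{-c}e^{c(1+z/2)}-1$ for $0<z\le1$, and $g(z)=0$ for $z>1$. This function is nonnegative and nonincreasing, and
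\[
\int_0^\infty g(z)\,dz=e^{2/7}\sum_{i\ge0}\frac{7^{-i}}{i!\,(i+5/7)}-1<0.98.
\]
For a word $W$ with letter weights $b_1,\dots,b_s$, put $x_i=1+\sum_{i'>i}b_{i'}$ and
\[
\psi(W)=\prod_{i=1}^s\big(1+g(x_i/b_i)\big).
\]
We show that $\psi$ has a small sum over the prefixes of any word, but is large at the word of a uniform leaf. The first fact is in the spirit of the exponential integrability of Marcinkiewicz integrals \cite{Zyg69}.

\begin{lemma}\label{lem:prefix}
For every word $Y$, the sum of $\psi(W)$ over the prefixes $W$ of $Y$ is at most $51(\wt Y+1)$.
\end{lemma}
\begin{proof}
Let $b_1,\dots,b_s$ be the letter weights of $Y$, and let $\epsilon=1/50$. Lay out intervals $I_1,\dots,I_s$ of these lengths from left to right. Put a gap of length $\epsilon$ before the first interval and after each interval. The total length $L$ is at most $(1+\epsilon)(\wt Y+1)$. Let $y_i$ be the right endpoint of $I_i$.

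Start with density $1$ on $[0,L]$. For $i=1,\dots,s$, set the density to zero on $I_i$, and multiply it at each $y>y_i$ by
\[
1+g\left(\frac{y-y_i}{(1+\epsilon)b_i}\right).
\]
Just before step $i$, the density is nonincreasing from the start of $I_i$ onwards. Let $v$ be its value at $y_i$. The step removes mass at least $vb_i$ and adds mass at most $0.98(1+\epsilon)vb_i\le vb_i$. So the final mass is at most $L$.

Let $W$ be the prefix with $j$ letters, with its numbers $x_i$, and let $y$ lie in the gap that follows it. For $i\le j$ we have $y-y_i\le(1+\epsilon)x_i$. So the final density at $y$ is at least $\psi(W)$. Summing over the gaps gives $\epsilon\sum_W\psi(W)\le L$.
\end{proof}

\begin{lemma}\label{lem:leaf}
If $x$ is a uniform leaf of a hierarchy $A$, then $\bE\log\psi(W(A,x))\ge c\log|A|$.
\end{lemma}
\begin{proof}
Follow the path from the root to $x$. Suppose the children of the current vertex carry fractions $s_1,s_2,\dots$ of its leaves. The path moves to child $i$ with probability $s_i$, and this step contributes $\log(1+g(s_i/(1-s_i)))$ to $\log\psi$. The terms $\log(1/s_i)$ along the path sum to $\log|A|$. So it suffices to prove
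\begin{equation}\label{eq:split}
\sum_is_i\log\left(1+g\left(\frac{s_i}{1-s_i}\right)\right)\ge c\sum_is_i\log\frac1{s_i}.
\end{equation}
Let $s\le1/2$ and $z=s/(1-s)$. Since $(1+z)\log(1+z)\le z+z^2/2$,
\[
s\log(1+g(z))=cs\left(\log\frac1z+1+\frac z2\right)\ge c\left(s\log\frac1s+(1-s)\log\frac1{1-s}\right).
\]
This proves \eqref{eq:split} if all $s_i\le1/2$. Otherwise, say $s_1>1/2$. The function $(1-s)\log\frac1{1-s}$ is concave and vanishes at $0$, so it is subadditive. Hence its sum over $s_2,s_3,\dots$ is at least $s_1\log(1/s_1)$, and \eqref{eq:split} follows again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:57}]
Let $W=W(A,x)$ and $W'$ be independent samples from an $m$-source. Put $Y=W\diamond W'$ and $k=\lceil\log_2|A|\rceil$. Then $W$ is a prefix of $Y$ of weight less than $2^k$. By Lemma~\ref{lem:prefix}, the sum of $\psi$ over all such prefixes is at most $51\cdot2^k\le102|A|$. Gibbs' inequality and Lemma~\ref{lem:leaf} give
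\[
H(W\mid Y)\le H(k)+\bE\log\frac{102|A|}{\psi(W)}\le O(\log\log m)+(1-c)\log m.\qedhere
\]
\end{proof}

\end{document}
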